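# An Approximation Scheme for Minimal Test Collections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How few relevance judgments suffice to rank retrieval systems with high confidence? We show that the minimum can essentially be attained in polynomial time. Fix the number of systems and $\varepsilon>0$. Suppose that documents are relevant independently, with known probabilities bounded away from 0 and 1, and that the lists for each topic have equal length. For any budget, we give a strategy that ranks the systems by mean average precision (MAP) within that budget in expectation. Its probability of error is at most $\varepsilon$ above that of the best adaptive strategy with the same budget. If changes of $\varepsilon/\sqrt T$ in the mean scores over $T$ topics are tolerated, the result holds for all independent priors. With that tolerance, and in time exponential in the largest pool, it also holds for any bounded measure and any dependence within topics. The constants are too large for direct use.

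**Categories and Subject Descriptors:** H.3.4 Systems and Software: Performance Evaluation

**General Terms:** Algorithms, Measurement, Theory

**Keywords:** evaluation, test collections, average precision, approximation schemes

## 1. INTRODUCTION

Retrieval systems are compared on test collections, and the expensive part of a test collection is its relevance judgments. A laboratory choosing among a few rankers does not need every judgment. It needs enough to be confident of their order, and which ones it needs depends on the answers received so far.

Carterette, Allan and Sitaraman [9] made this a precise problem. They treated unjudged documents as independent coin flips, wrote average precision (AP) as a quadratic form, and judged greedily until the comparison reached 95% confidence. The resulting collections were small, but were not shown to be minimal. Their optimality theorem concerns the expected value of one side of a stopping inequality, not the number of judgments.

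The best strategy is a decision tree that may have exponential size. Arguments from diminishing returns do not apply to it, because under AP one judgment can raise the value of another.

Our goal is to match that tree without making any extra judgments. We do so up to an arbitrarily small loss of confidence, for any fixed number of systems, in a model that contains the one in [9]. The number of topics, the depth of the lists and the judging costs are unrestricted. The model and its extensions are stated in Theorems 1 and 2.

The proof has two parts. First, when the outcome depends on a sum of many small independent blocks, any adaptive strategy can be imitated by a plan of constant size. Second, after a constant number of documents are set aside, every MAP comparison has this form.

## 2. PREVIOUS WORK

Cormack et al. [12] judged pools in an adaptive order, and Aslam et al. [4] estimated AP from random samples. The method of [9] was later given estimated probabilities of relevance [8] and run on thousands of topics [10]. These works do not bound the cost relative to the best adaptive strategy.

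Such bounds are known for evaluating Boolean functions. Deshpande et al. [13] gave a 3-approximation for evaluating a linear threshold function without error; see also Ghuge et al. [16]. For a general function $f$ of uniform bits, Blanc et al. [6] reach error $O(\varepsilon)$ at $\mathrm{Inf}(f)/\varepsilon^2$ times the optimal cost for error $\varepsilon$. Here $\mathrm{Inf}(f)$ is the total influence, which is of order $\sqrt n$ even for a majority of $n$ bits. We know of no published approximation scheme for comparing systems by MAP, even with two systems and all probabilities $1/2$.

Replacing a policy by a tree of constantly many batches is an idea of Bhalgat et al. [5], developed in [18, 15, 20]. There each item is probed once. Our blocks are themselves adaptive processes, which may be paused and resumed. Diffusion limits for sequential experiments appear in [3, 11].

We also borrow Lagrangian decoupling [21, 1], sampled decision trees [17], Poisson approximation [18], and the repeated conditioning used in regularity lemmas for threshold functions [14].

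## 3. INTUITION AND THEORY

There are $m$ systems and $T$ topics, and each topic has its own finite pool of documents. Document $i$ has a label $x_i\in\{0,1\}$, a known prior $p_i=P(x_i=1)$, and a judging cost $\kappa_i\ge0$.

For one system and topic, let $a_i$ be the reciprocal rank of $i$, or 0 if $i$ is not retrieved. As in [9],
$$AP=\frac1R\sum_{i\le j}\min(a_i,a_j)\,x_ix_j,\qquad R=\sum_i x_i .$$
We take $AP=0$ when $R=0$.

A *strategy* judges documents adaptively, possibly at random, and then announces a ranking. The *loss* is any function, with values in $[0,1]$, of that ranking and the signs of the true pairwise differences in MAP. Examples are the indicator of a wrong winner, the indicator of any inverted pair, and the fraction of inverted pairs.

Let $\mathrm{opt}(k)$ be the least expected loss of any strategy with expected cost at most $k$. The *risk* on stopping is the least posterior expected loss of any ranking, so confidence is one minus risk.

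**Theorem 1.** *Fix $m$, $\varepsilon>0$ and $p_0>0$. Suppose the labels are independent with $p_0\le p_i\le1-p_0$, and the $m$ lists for each topic have the same length. Given $k>0$, a randomized polynomial-time algorithm judges with expected cost at most $k$ and meets whichever of these guarantees is requested.*

*(a) Its expected loss is at most $\mathrm{opt}(k)+\varepsilon$.*

*(b) Given $\delta$ such that some strategy of expected cost at most $k$ always stops with risk at most $\delta$, it stops with risk at most $\delta+\varepsilon$ with probability at least $1-\varepsilon$.*

*The degree of the polynomial does not depend on $m,\varepsilon,p_0$. The judgments are made in a constant number of parallel batches.*

Part (b) is the stopping criterion of [9]. To treat both parts together, define the *value* of a strategy to be $E\,\psi(\text{risk})$ for a Lipschitz function $\psi:[0,1]\to[0,1]$. For (a), $\psi$ is the identity. For (b), it rises linearly from 0 at $\delta$ to 1 at $\delta+\varepsilon$.

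Inputs are rational. Irrational quantities are computed to polynomially many bits, which does not affect the estimates.

### 3.1 A Near-Optimal Algorithm

We first solve an abstract problem. The documents are divided into independent blocks.

- One *public* block has at most $K$ documents. Its labels $x_0$ are independent, with priors in $[p_0,1-p_0]$.
- Every other block $B$ is *light*. It has an arbitrary joint prior and determines a vector $Y_B\in\mathbb R^d$. We assume $EY_B=0$, $|Y_B|\le\tau$ and $\sum_BE|Y_B|^2\le1$.
- The loss of decision $a$ is $\ell_a(x_0,Y)\in[0,1]$, where $Y=\sum_BY_B$. It is $\Lambda$-Lipschitz in $Y$, and $\psi$ is $\Lambda$-Lipschitz.

**Theorem 3.** *Fix $d,K,p_0,\Lambda,\varepsilon$. There is $\tau>0$ for which the following holds. Given $k>0$, we can compute a list of constantly many strategies in time polynomial in $\sum_B3^{|B|}$. None ever spends more than $k/\varepsilon$. For every strategy $\mathcal S$ of expected cost at most $k$, some mixture of them has expected cost at most $(1+O(\varepsilon))k$ and value at most that of $\mathcal S$ plus $O(\varepsilon)$. The implied constants are absolute.*

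The *state* $s$ of a light block is its set of observed labels. Write
$$\Gamma(s)=\mathrm{Cov}(Y_B\mid s),\qquad \Gamma=\mathrm{Cov}(Y),\qquad M=E[Y\mid\text{judgments}].$$
Judging $i$ moves its block from $s$ to a random state $s'$, and changes $M$ by an increment with covariance $v(s,i)=\Gamma(s)-E\Gamma(s')$. The *clock* of a sequence of judgments is the sum of these matrices.

Intuitively, a strategy buys clock, and $M$ then moves like a Gaussian with that covariance. A plan says how much to buy at each stage.

Formally, fix constants $\omega,L,N,\zeta$, to be chosen in Appendix A. A *plan* is a rooted tree of depth at most $D=\lceil L/\varepsilon\rceil+2K+1$ with the following structure.

- An internal node either asks about a new public document and has one child for each label, or has $N$ children called *work nodes*.
- Each node $u$ has a position $z_u\in\mathbb R^d$. The root has position 0, and public questions leave the position unchanged.
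- Each work node has a positive semidefinite matrix $S_u$ with trace at most $2/L\le\omega/2$.

Let $\pi_u$ be the probability of reaching $u$ when public labels follow the prior and work children are chosen uniformly. Then $\pi_u\ge\pi_*=(p_0/N)^D$.

A *local policy* tells one light block which of its documents to judge at each work node, using only that node and the block's own state. Suppose the walk is forced along the path to $u$. Let $\bar S_u$ and $\bar\kappa_u$ be the expected clock and cost at $u$, summed over blocks. After a public question, $\bar\kappa_u$ is the cost of that question.

These quantities are linear in the probabilities that a block takes a given action at a given node and state, and those probabilities satisfy the usual flow equations. So
$$\min\sum_u\pi_u\bar\kappa_u\quad\text{subject to}\quad\|\bar S_u-S_u\|_\infty\le2\zeta\ \text{ at every work node}\tag{1}$$
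is a linear program of size polynomial in $\sum_B3^{|B|}$.

Take a finite $\zeta$-net of the plans with $|z_u|^2\le(D+1)/(\varepsilon\pi_*)$ for all $u$. For each member for which (1) is feasible, put Algorithm 1 on the list. Also list the strategy that judges nothing.

**Algorithm 1** Follow a plan.

1. Draw $G\sim\mathcal N(0,\omega I)$ and start at the root.
2. At a public question, judge the document and move to the matching child.
3. At a node with work children, choose child $u$ with probability proportional to the density of $\mathcal N(z_u,\omega I-S_u)$ at $G+M$. Let every block run its local policy for $u$.
4. Repeat steps 2 and 3 until a leaf is reached. Stop early rather than spend more than $k/\varepsilon$.

Step 3 is the key. A child specifies both the work to be done and where that work will move $M$, although the move is not yet known. The noise $G$ lets us choose the child first. After the choice, $G+M-z_u$ has covariance about $\omega I-S_u$, and the work restores it to $\omega I$. Appendix A proves Theorem 3 along these lines.

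To select from the list, estimate each strategy's cost and value by simulation. Risks, and the final ranking, are found by sampling the unjudged labels. Choose the mixture of least estimated value among those of estimated cost at most $(1+O(\varepsilon))k$. Run it with probability $1-O(\varepsilon)$, and otherwise judge nothing.

The expected cost is now at most $k$, and the value has risen by $O(\varepsilon)$. Since costs are capped, estimation failures of total probability $\varepsilon^2$ are absorbed in these bounds.

### 3.2 AP is Nearly Additive

Assume the setting of Theorem 1, and let $F$ be the difference in MAP between two of the systems.

The *$r$-head* of a topic is its whole pool if the pool has at most $r$ documents. Otherwise it is the set of documents that some system ranks in its top $r$. The *$r$-blocks* are the heads and the remaining single documents. Each has at most $mr$ documents, and they merge as $r$ grows.

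**Lemma 1.** *Condition on the labels of any $K$ or fewer documents. Let $\sigma^2=\mathrm{Var}\,F$ and*
$$F_r=EF+\sum_B\big(E[F\mid x_B]-EF\big),$$
*where the sum is over $r$-blocks. Then*

*(i) $\|F-F_r\|_2\le C(K,p_0)\,\sigma/\sqrt r$;*

*(ii) $\|F_r-EF\|_4\le C(p_0)\,\sigma$.*

The proof is in Appendix B. The error in (i) is relative to $\sigma$, so the lemma applies even to lists that are almost identical.

For constant $r$, both $F_r$ and $\sigma$ are computable in polynomial time. Each is obtained from polynomially many expectations of a monomial divided by $R$ or $R^2$, and the law of $R$ follows by convolution.

### 3.3 Application to MAP

Approximating $F$ is not enough, because $F$ may often be close to zero. We need to approximate its sign.

**Lemma 2.** *For every $\eta>0$ there are constants $K,r,\gamma$ with the following property. We can compute a set $H$ of at most $K$ documents, and for each labeling $x_H$ a function $Z^{x_H}$ of the other labels, such that:*

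- *$Z^{x_H}$ is a sum of functions of single $r$-blocks and has variance at most $K$;*
- *$P(\varphi(Z^{x_H})\ne\mathrm{sgn}\,F)\le\eta$, where $\varphi(z)$ is $z/\gamma$ clipped to $[-1,1]$.*

*Proof.* Start with $H_0=\emptyset$. At stage $j$, choose $r_j$ so that the error in Lemma 1(i) is at most $\eta'\sigma$ for every labeling of $H_j$. For each labeling put $Z=F_{r_j}/\sigma$. If $\sigma=0$, put $Z=\mathrm{sgn}\,F$ instead.

Form $H_{j+1}$ by adding every $r_j$-block whose centered term in $Z$ can exceed $\gamma$ in absolute value, for some labeling of $H_j$. Such a term has variance at least $p_0^{mr_j}\gamma^2$, so $|H_{j+1}|$ is bounded by a constant.

Say that stage $j$ *succeeds* if $\sigma=0$ or $E[Z^2\mid x_{H_{j+1}}]\ge1/4$. Suppose $\sigma>0$. Given $x_{H_j}$, we have $EZ^2\ge1-\eta'^2\ge1/2$, and Lemma 1(ii) gives $EZ^4\le C(EZ^2)^2$. By the Paley–Zygmund inequality, the stage succeeds with conditional probability at least some $c>0$ depending only on $p_0$.

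Condition on $x_{H_{j+1}}$ and on success with $\sigma>0$. Then $Z$ is a constant $\theta$ plus independent centered terms bounded by $\gamma$. Their sum has a variance $s^2$ with $\theta^2+s^2\ge1/4$. If $s\ge\gamma^{1/3}$, the Berry–Esseen theorem gives $P(|Z|\le\gamma)=O(\gamma^{2/3})$. Otherwise Chebyshev's inequality gives the same bound.

Run $J$ stages and let $H=H_J$. Let $Z^{x_H}$ be the function from the first successful stage, with $x_H$ substituted, or 0 if none succeeds. Its variance is at most $p_0^{-|H|}$.

If $|Z|>\gamma$ and $|Z-F/\sigma|<\gamma$, then $\varphi(Z)=\mathrm{sgn}\,F$. So the probability of error is at most
$$(1-c)^J+O(\gamma^{2/3})+J\eta'^2/\gamma^2 .$$
Choose $J$, then $\gamma$, then $\eta'$. ∎

*Proof of Theorem 1.* Apply Lemma 2 to every pair of systems. Let $H$ be the union of the sets obtained, and $r$ the largest head depth.

Stack the functions $Z^{x_H}$, over all pairs and labelings, into one vector. Center it and scale it by a constant. This gives $Y=\sum_BY_B$ of constant dimension, with $\sum_BE|Y_B|^2\le1$.

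Extend the loss from sign vectors to the solid cube as a Lipschitz function with values in $[0,1]$. Substitute $\varphi(Z^{x_H})$ for each sign. The resulting surrogate loss depends on $x_H$ and is Lipschitz in $Y$, with a constant $\Lambda$.

Replacing a loss $\ell$ by $\ell'$ changes the value of any strategy by at most $\mathrm{Lip}(\psi)\,E\max_a|\ell_a-\ell'_a|$. For small $\eta$, the change here is at most $\varepsilon$.

It remains to make the blocks light. Put $\tau_0=1$. At most $p_0^{-mr}\tau_j^{-2}$ blocks have $\sup|Y_B|>\tau_j$. Let $K_j$ be the resulting bound on the number of documents in those blocks and in $H$. Let $\tau_{j+1}<\tau_j$ be small enough for Theorem 3 with $K=K_j$.

For any $\eta''>0$, there is $j\le1/\eta''$ such that the blocks with $\tau_{j+1}<\sup|Y_B|\le\tau_j$ have total variance at most $\eta''$. Set their vectors to zero. For small $\eta''$, this changes all values by at most $\varepsilon$.

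Make $H$ and the blocks above $\tau_j$ public. Theorem 3 now applies, with blocks of constant size. Select from its list using the true loss, and rescale $\varepsilon$. Each of the at most $D$ rounds takes at most $mr$ batches, since the blocks act independently. ∎

## 4. OTHER PRIORS AND MEASURES

Define the *tolerant loss* of a ranking as the least loss it could have if each system's mean score were changed by at most $\varepsilon/\sqrt T$. The benchmark $\mathrm{opt}(k)$ still uses the ordinary loss.

**Theorem 2.** *Fix $m$ and $\varepsilon>0$. Given $k>0$, a randomized algorithm achieves expected cost at most $k$ and expected tolerant loss at most $\mathrm{opt}(k)+\varepsilon$ in each of these settings.*

*(a) The measure is AP, the labels are independent with arbitrary $p_i\in[0,1]$, and the lists have any lengths. The time is polynomial.*

*(b) The measure is any function with values in $[0,1]$, and topics are independent but have arbitrary joint priors. Both are given as tables. The time is polynomial in $\sum_t3^{n_t}$, where $n_t$ is the pool size of topic $t$. The degree may depend on $m$ and $\varepsilon$.*

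*Proof.* Let $g_t\in[0,1]^m$ be the scores on topic $t$, and put $U=T^{-1/2}\sum_tg_t$. The function
$$\tilde\ell_a(U)=\inf_{U'}\big\{\ell_a(U')+\|U-U'\|_\infty/\varepsilon\big\}$$
is $1/\varepsilon$-Lipschitz and lies between the tolerant and ordinary losses. It suffices to minimize its expectation to within $O(\varepsilon)$.

For (b), let each topic be a block, with $Y_t=(g_t-Eg_t)/\sqrt{mT}$. If $T\ge\tau^{-2}$, apply Theorem 3. Otherwise the joint state space has polynomial size, and a linear program finds the optimal strategy.

For (a), we reduce every pool to constant size and then apply (b). Let $\nu=ER$ for a topic. Choose a large $\nu_1$, then a large $r$, then a small $\eta$.

*Topics with $\nu>\nu_1$.* Changing one label, when $R'$ other documents are relevant, changes AP by at most $(2+\ln(R'+1))/(R'+1)$. The Efron–Stein inequality gives $\mathrm{Var}(AP)=O(\log^2\nu/\nu)$. Replace the scores by their means and discard the pool.

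*Topics with $\nu\le\nu_1$.* Keep every document that has $p_i>\eta$ or is in some system's top $r$. Call the others the *tail*. Truncating the numerator of AP at rank $r$ changes AP by at most $R/r$. After truncation, the tail matters only through its number of relevant documents.

Represent tail document $i$ by an interval of length $-\ln(1-p_i)\le2\eta$ in a unit-rate Poisson process. The document is relevant when its interval contains a point. Documents with $p_i=0$ can be ignored.

Sort the tail by cost per unit length. Cut it into consecutive *bundles* of length between $2\eta$ and $4\eta$; the last may be shorter. Treat a bundle as one document, which is relevant if any member is and which costs the sum of their costs. Except with probability $O(\nu_1\eta)$, the numbers of points, of relevant tail documents and of relevant bundles all agree.

Let $g'_t$ be the resulting scores, shifted so that $Eg'_t=Eg_t$. We can ensure $E|g_t-g'_t|^2\le\varepsilon^4$. Topics are independent, so $U$ changes by at most $\varepsilon^2$ in $L^2$. A strategy for the reduced instance therefore runs on the real one at the same cost, with $O(\varepsilon)$ more loss.

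Conversely, we simulate any real strategy $\mathcal S$ on the reduced instance. Labels for discarded pools are invented from the prior. For each other topic, form a line consisting of a private Poisson segment of length $4\eta$ followed by the bundles in order. A bundle's points are sampled conditionally on its label.

When $\mathcal S$ judges a tail document, answer from the next unused interval of the appropriate length. These answers have the correct law. Bundle $j$ is needed only once $\mathcal S$ has used more length than the first $j$ bundles contain. By the sorted order, $\mathcal S$ has by then paid at least their cost.

Finally, give the unjudged tail documents further intervals. Let $g''_t$ be the truncated scores, with the tail count replaced by the number of points in the part of the line assigned to the whole tail. For a discarded pool let $g''_t=Eg_t$.

The differences between $g''_t$ and the scores in $\mathcal S$'s instance are independent across topics, with mean square $O(\varepsilon^4)$. The same is true of the differences $g''_t-g'_t$. The two versions of $U$ have equal means, so they are within $O(\varepsilon^2)$ in $L^2$. The simulation therefore loses $O(\varepsilon)$. ∎

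## 5. DISCUSSION

### 5.1 Is the Difference Normal?

A normal approximation to the difference in AP is used in [9]. Some condition is needed for it. If two lists differ by one swap and $p_i=1/2$, the difference is zero with probability at least $1/2$, however long the lists are.

Lemma 1 supplies a condition in the setting of Theorem 1. Suppose $E\,\mathrm{Var}(F\mid x_{-i})\le\tau^2\sigma^2$ for every document $i$. Then each block's term has variance at most $mr\tau^2\sigma^2$, and so is $O_r(\tau\sigma)$ in absolute value. Letting $\tau\to0$ and then $r\to\infty$ shows that $(F-EF)/\sigma$ tends to a standard normal, uniformly over lists and numbers of topics.

### 5.2 How Many Systems?

The restriction on $m$ cannot simply be dropped. Suppose $m$ is part of the input, and the loss is the fraction of a given set of pairs that are strictly inverted. Then no scheme as in Theorem 1(a) exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

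To see this, take a graph of maximum degree 3 and let the pairs be its edges $E$. Use one topic, unit costs and $p_i=1/2$. System $i$ retrieves only document $i$.

Ranking judged relevant documents first and judged nonrelevant ones last makes no error on an edge with a judged endpoint. Under any strategy, an edge with no judged endpoint is inverted with probability $1/4$.

If $k$ is the size of a minimum vertex cover, then $\mathrm{opt}(k)=0$. A strategy with loss $\varepsilon$ would yield a cover of expected size at most $k+4\varepsilon|E|\le(1+12\varepsilon)k$. Vertex cover on these graphs is APX-hard [2].

## 6. CONCLUSION

For a fixed number of systems, equal-length lists and independent priors bounded away from 0 and 1, minimal test collections can be built in polynomial time. They need no additional judgments in expectation, and the loss of confidence is arbitrarily small. A small tolerance on the scores removes the restrictions on the lists and on the size of the priors.

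Our constants grow as towers of exponentials, and we report no experiments. It remains open whether the dependence on $1/\varepsilon$ can be made polynomial, and whether the tolerance in Theorem 2(a) can be removed.

## APPENDIX

### A. Proof of Theorem 3

Scale costs so that $k=1$. Choose $\omega$ with $2\Lambda^2\sqrt{d\omega}\le\varepsilon$. Then choose $L$, $N$, $\zeta$, a price bound $\Theta$, and $\tau$, in that order. We write $o(1)$ for quantities that the last three choices make as small as we wish.

We use the central limit theorem in the following form. In fixed dimension, consider a sum of independent centered vectors of norm $O(\tau)$ with bounded total variance. As $\tau\to0$, its Wasserstein-1 distance from the Gaussian with the same covariance tends to zero uniformly. This applies to posteriors too, since blocks remain independent given the judgments.

For a leaf $u$, let
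$$\Phi_u(z,A)=\psi\big(\min_aE\,\ell_a(x_0,Y')\big),\qquad Y'\sim\mathcal N(z,A_+).$$
Here $A_+$ is the positive part of $A$, and $x_0$ is independent of $Y'$ and conditioned on the labels above $u$. For a plan, define
$$\mathrm{val}=\sum_{\text{leaves }u}\pi_u\,\Phi_u\Big(z_u,\ \Gamma-\sum_{u'\text{ on the path to }u}S_{u'}\Big),$$
$$\mathrm{mis}=\sum_{u}\pi_u\,\mathrm{TV}\Big(\mathcal N(z_u,\omega I),\ \frac1N\sum_{u'\text{ child of }u}\mathcal N(z_{u'},\omega I-S_{u'})\Big).$$
The second sum is over nodes with work children. Both quantities are uniformly continuous in the positions and matrices.

We need two lemmas.

**Lemma 3.** *For a plan in the net and a feasible solution of (1), put*
$$\kappa^*=\sum_u\pi_u\bar\kappa_u+(\mathrm{mis}+o(1))/\varepsilon .$$
*Algorithm 1 has expected cost at most $\kappa^*$ and value at most $\mathrm{val}+2\,\mathrm{mis}+\varepsilon\kappa^*+O(\varepsilon)$.*

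*Proof.* Ignore the cost cap for now. First consider an ideal process, in which work at $u$ adds an independent $\mathcal N(0,S_u)$ vector to $M$.

Suppose $G+M\sim\mathcal N(z_u,\omega I)$ at a node with work children. Replace this law by the mixture in the definition of mis. Step 3 then samples a mixture component from its posterior. So the child $u'$ is uniform, and given $u'$ we have $G+M\sim\mathcal N(z_{u'},\omega I-S_{u'})$. The work changes this law to $\mathcal N(z_{u'},\omega I)$.

By induction over levels, the final pair $(u,G+M)$ is within total variation distance mis of the law
$$u\sim\pi,\qquad G+M\sim\mathcal N(z_u,\omega I).\tag{2}$$
Let $\pi'$ be the ideal distribution of the leaf.

Now consider the real process, and force it along the path to a leaf $u$. The blocks then act independently. The vector of successive increments of $M$ is a sum of independent centered vectors of norm at most $2\tau\sqrt D$. Its covariance is block diagonal, with the matrices $\bar S$ on the diagonal. Its law is therefore within $o(1)$ of the ideal one.

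The chance that the algorithm chooses this path, given the increments and averaged over $G$, is a bounded continuous function of the increments. It is also continuous in the plan, which ranges over a compact set. Hence the real law of $(u,M)$ is within $o(1)$ of the ideal law, against bounded Lipschitz functions. In particular, $u$ has probability $\pi'_u+o(1)$.

The same conclusion holds after conditioning on the entire forced trajectory of any one block. That conditioning shifts the increments by $O(\tau)$ and removes covariance $O(\tau^2)$.

Let $W$ be the total cost, and let $W_u$ be the sum of $\bar\kappa$ along the path to $u$. Summing the last observation over blocks gives $E[W;\text{ leaf }u]\le(\pi'_u+o(1))W_u$. Therefore
$$E\min(W,1/\varepsilon)\le\sum_u(\pi'_u+o(1))\min(W_u,1/\varepsilon)\le\kappa^* .$$
This bounds the capped cost. It also shows that the cap acts with probability at most $\varepsilon\kappa^*$.

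Under forcing, the final posterior covariance $\sum_B\Gamma(s_B)$ is a sum of independent matrices. It has mean $\Gamma-\sum\bar S$ and variance $O(\tau^2)$. By the central limit theorem, $\psi(\text{risk})$ is within $o(1)$ in mean of $\Phi_u(M,\Gamma-\sum S)$.

Replacing $M$ by $z_u$ changes this by at most $\Lambda^2|G|+\min(1,\Lambda^2|G+M-z_u|)$. Now apply (2) and the choice of $\omega$. ∎

**Lemma 4.** *Let $A\ge1$. Let $h$ be a function on the states of light blocks such that*
$$0\le h(s)\le A\,\mathrm{tr}\,\Gamma(s),\qquad Eh(s')-h(s)\le A\,\mathrm{tr}\,v(s,i)+\kappa_i .$$
*Under any strategy of expected cost at most 1, the martingale differences $h(s')-Eh(s')$ have total variance at most $7A^2\tau^2$.*

*Proof.* Since $h\le A\tau^2$,
$$\mathrm{Var}\,h(s')\le\big[Eh(s')^2-h(s)^2\big]+2A\tau^2\big(h(s)-Eh(s')\big)_+ .$$
Over a run, the bracketed terms telescope to at most $A^2\tau^2$ in expectation. The terms $h(s)-Eh(s')$ telescope to at most $A$. Their negative parts total at most $A+1$, because the whole clock has expected trace at most 1. So their positive parts total at most $2A+1$, and the bound follows. ∎

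We can now prove the theorem. The idea is to sample a plan from the runs of $\mathcal S$. We show that it has small mis and the right val, and that independent local policies can buy its clocks as cheaply as $\mathcal S$ did.

**Sampling the plan.** Draw the random seed of $\mathcal S$ at the start, and cut its run into rounds. A public judgment is one round. A work round is a sequence of light judgments. It ends when its clock has trace at least $1/L$, or when $\mathcal S$ is about to stop or to ask a public question.

By Markov's inequality there are more than $D$ rounds with probability at most $\varepsilon$. Stop $\mathcal S$ after $D$ rounds. This changes its value by at most $\varepsilon$.

Grow a tree from the initial state. At a public question, follow both answers. At a work round, draw $N$ independent continuations. Label each node $u$ with the current mean $z_u=M$, and with the clock $S_u$ and cost $\kappa_u$ of its round. For $\tau^2\le1/L$, this is a plan.

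A $\pi$-random path is distributed as a run of $\mathcal S$. Thus $E\sum\pi_u\kappa_u\le1$ and $E\sum\pi_u|z_u|^2\le D+1$. Except with probability $2\varepsilon$, we have $\sum\pi_u\kappa_u\le1/\varepsilon$ and all positions are in the range of the net.

**Its value.** Apply Lemma 4 to $h(s)=y^\top\Gamma(s)y$ for unit vectors $y$. It shows that the posterior covariance when $\mathcal S$ stops is within $o(1)$, in $L^2$, of $\Gamma$ minus the total clock. By the central limit theorem, $E\,\mathrm{val}$ is within $o(1)$ of the value of $\mathcal S$.

**Its mismatch.** Condition on the start of a work round, and let $\xi$ and $S$ be its increment and clock. Then $E\xi=0$ and $E\xi\xi^\top=ES$.

Burkholder's inequality [7] bounds a martingale's fourth moment by a constant times the expected square of its predictable variation plus the fourth moment of its largest step. So $E|\xi|^4=O(L^{-2})$.

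Let $g$ be the density of $\mathcal N(0,\omega I)$. By Taylor expansion in $L^1(\mathbb R^d)$, the density of $\mathcal N(\xi,\omega I-S)$ is
$$g-\xi\cdot\nabla g+\tfrac12\langle\xi\xi^\top-S,\nabla^2g\rangle+O_\omega\big(|\xi|^3+|\xi|\,\|S\|+\|S\|^2\big).$$
Its expectation is therefore within $O_\omega(L^{-3/2})$ of $g$. This is Lindeberg's cancellation.

These densities are uniformly bounded, and their mixtures have bounded second moments. So the average of $N$ independent copies converges to that expectation in $L^1$, uniformly, as $N\to\infty$. Summing over $D=O(L)$ levels, we can choose $L$ and then $N$ so that $E\,\mathrm{mis}\le\varepsilon^2$.

**Its cost.** In this step, sums run over work nodes. Fix a tree shape, including its public questions. Fix price matrices $y_u$ with entries in $[-\Theta,\Theta]$.

Give a block the reward $\langle y_u,v(s,i)\rangle-\kappa_i$ for judging $i$ at work node $u$. Let $h(s,u)$ be its optimal expected future reward from state $s$ at node $u$, when the walk continues according to $\pi$. Then $0\le h(s,u)\le d\Theta\,\mathrm{tr}\,\Gamma(s)$, and
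$$h(s,u)\ge\langle y_u,v(s,i)\rangle-\kappa_i+Eh(s',u),\qquad \pi_uh(s,u)\ge\sum_{u'\text{ child of }u}\pi_{u'}h(s,u').$$
The first inequality holds at work nodes and the second at all nodes.

Let $X_u$ be the sum of the martingale differences $h(s',u)-Eh(s',u)$ during the sampled round at address $u$, or 0 if there is no such round. If the sampled tree has the fixed shape, the two inequalities telescope to
$$\sum_u\pi_u\big(\langle y_u,S_u\rangle-\kappa_u\big)\le\max\sum_u\pi_u\big(\langle y_u,\bar S_u\rangle-\bar\kappa_u\big)+\sum_u\pi_uX_u .\tag{3}$$
The maximum is over local policies. It equals the sum of the blocks' values at the root.

The rounds along a fixed address form a run of $\mathcal S$ with prescribed public labels. Their law has density at most $p_0^{-K}$ with respect to an ordinary run. Lemma 4 therefore gives $EX_u^2\le7p_0^{-K}(d\Theta\tau)^2$.

The other terms of (3) are Lipschitz in the prices. Take a union bound over the constantly many shapes and a finite net of prices. For small $\tau$, with probability at least $1-\varepsilon$, inequality (3) holds for the sampled shape and all prices, with $\varepsilon$ in place of its last sum.

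The attainable vectors $(\bar S_u,\bar\kappa_u)_u$ form a polytope. By the minimax theorem, some local policies satisfy
$$\sum_u\pi_u\bar\kappa_u+\Theta\sum_u\pi_u\|\bar S_u-S_u\|_1\le\sum_u\pi_u\kappa_u+\varepsilon,$$
where the norm is entrywise. The right side is at most $2/\varepsilon$. Choosing $\Theta\ge2/(\varepsilon\zeta\pi_*)$ gives $\|\bar S_u-S_u\|_\infty\le\zeta$ at every work node.

**Conclusion.** Round the sampled plan to the net. This changes val and mis by $o(1)$. Program (1) is then feasible, with optimum at most $\sum\pi_u\kappa_u+\varepsilon$, now including the public costs.

On the exceptional events, of total probability at most $3\varepsilon$, use the strategy that judges nothing. Averaging Lemma 3 over the sampled plan gives the required mixture. ∎

### B. Proof of Lemma 1

Consider one topic. Call the conditioned documents *fixed*, setting $p_i=x_i$ for them, and call the others *free*. Let $a_i,b_i$ be the reciprocal ranks in the two lists, each of length $n$. Put
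$$\Delta_i=c_{ii}=a_i-b_i,\qquad c_{ij}=\min(a_i,a_j)-\min(b_i,b_j).$$
As observed in [9, Lemma 1], $c_{ij}$ lies between $\Delta_i$ and $\Delta_j$.

For a real number $\mu$, define
$$e_i=\Delta_i+\sum_{j\ne i}p_jc_{ij}-\mu,\qquad V=\sum_{i\text{ free}}e_i^2+\sum_{i<j\text{ free}}c_{ij}^2 .$$
The *depth* $\rho_i$ is the better of the two ranks of $i$. A document retrieved by neither system has $c_{ij}=0$ for all $j$ and plays no part in the next lemma.

**Lemma 5.** *For every $\mu$, the sum of $c_{ij}^2$ over free pairs with $\max(\rho_i,\rho_j)>r$ is at most $C(K,p_0)\,V/r$.*

*Proof.* Constants $C,c>0$ depend on $K$ and $p_0$. Put $q_0=2K+2$. We may assume $n>r\ge2q_0$. Let $\mathcal G$ be the set of free documents with finite depth greater than $q_0$. Define
$$\lambda(z)=\sum_{q=1}^n\min(z,1/q),\qquad w_i=\lambda(a_i)-\lambda(b_i),\qquad W=\sum_{i\in\mathcal G}w_i^2 .$$
Note that $\lambda(1/q)=1+\sum_{q<q'\le n}1/q'$. So $w_i$ is roughly the logarithm of the ratio of the two ranks.

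*Step 1: the sum is at most $C(W+V)/r$.* Let $\Delta_j^{(q)}=\min(a_j,1/q)-\min(b_j,1/q)$. As $q$ increases, these numbers keep their sign and do not grow in absolute value. They sum to $w_j$, so $|\Delta_j^{(q)}|\le|w_j|/q$.

If $\rho_j\le\rho_i=q$, then $c_{ij}$ lies between $\Delta_i^{(q)}$ and $\Delta_j^{(q)}$. At most two documents have each depth. The sum is therefore at most
$$\frac{4W}{r}+2\sum_{j\text{ free},\ \rho_j\le q_0}\ \sum_{r<q\le n}\big(\Delta_j^{(q)}\big)^2 .$$
The second term is at most $4q_0/r$. It vanishes unless some free $j$ is in the top $q_0$ of one list and outside the top $r$ of the other. In that case take another free document $l$ in the top $q_0$ of the first list. Then $|c_{jl}|\ge1/(2q_0)$, so $V\ge c$.

It remains to prove $W\le CV$.

*Step 2: sorting the lists.* Suppose $i\in\mathcal G$ and $a_i\ge b_i$. If $l$ is the highest free document in the first list, then $c_{il}\ge\Delta_i$. The case $a_i<b_i$ is symmetric. Hence $\sum_{\mathcal G}\Delta_i^2\le V$.

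Put $\alpha(z)=\sum_jp_j\min(z,a_j)$ and $\beta(z)=\sum_jp_j\min(z,b_j)$. Then
$$e_i=\alpha(a_i)-\beta(b_i)-\mu+(1-p_i)\Delta_i ,$$
and so
$$\sum_{i\in\mathcal G}\big(\alpha(a_i)-\beta(b_i)-\mu\big)^2\le4V.\tag{4}$$
On $(0,1/q_0)$, both $\alpha'$ and $\beta'$ lie between $p_0\lambda'/2$ and $\lambda'$.

Let $a_j^*$ and $b_j^*$ be the values over $\mathcal G$, each sorted in decreasing order. Put
$$E_j=\alpha(a_j^*)-\beta(b_j^*)-\mu,\qquad S=\sum_j\big(\lambda(a_j^*)-\lambda(b_j^*)\big)^2 .$$
Counting over $\mathcal G$, define
$$\Xi(y,z)=\min\big(\#\{a_i>y\},\#\{b_i>z\}\big)-\#\{a_i>y,\ b_i>z\}\ \ge0 .$$

Expanding squares shows that the left side of (4) equals $\sum E_j^2+2\iint\alpha'(y)\beta'(z)\,\Xi$. In the same way, $W=S+2\iint\lambda'(y)\lambda'(z)\,\Xi$. Therefore
$$\sum_jE_j^2\le4V,\qquad W\le S+16V/p_0^2.\tag{5}$$

*Step 3: $S\le CV$.* At most $K'=K+2q_0$ retrieved documents lie outside $\mathcal G$. So the $j$th document of $\mathcal G$ in either list has rank between $j$ and $j+K'$. The numbers $n_a,n_b$ of documents of $\mathcal G$ in the two lists are at least $n-K'$.

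The $j$th term of $S$ is thus at most $(K'/j)^2$, except for at most $K'$ bounded terms at the end. Hence $S\le C$, and we are done whenever $V\ge c$.

Let $j_1$ be a large constant, chosen below. If $a_j^*\ne b_j^*$ for some $j\le j_1$, then some $i\in\mathcal G$ has $|\Delta_i|\ge(j_1+K'+1)^{-2}$, and $V\ge c$. So assume the sorted values agree up to $j_1$.

If $n_a<n_b$, then $n_a\ge j_1$. For $j=n_a$,
$$E_j-E_{j+1}\ge p_0/2-(K'+1)/j\ge p_0/4 .$$
By (5), again $V\ge c$. The case $n_a>n_b$ is symmetric, so assume $n_a=n_b$.

In each list, the rank of the $j$th document of $\mathcal G$ minus $j$ is nondecreasing and lies in $[0,K']$. Hence $\{j:a_j^*\ne b_j^*\}$ consists of at most $2K'+1$ maximal intervals. If there are none, then $S=0$. An interval of length $l$ starting at $j$ contributes at most $C\min(l,j)/j^2$ to $S$.

Let $\theta$ be a small constant, with $\theta j_1\ge1$. Choose the interval that maximizes $\min(l,\theta j)/j^2$. Write $j_*$ for its start and $l_*=\min(l,\theta j_*)$. Then
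$$S\le\frac{C\,l_*}{\theta j_*^2}\le\frac C{j_*},\tag{6}$$
with $C$ independent of $\theta$ and $j_1$. If $V\ge1/j_*$ we are done. Otherwise (5) gives $W\le C/j_*$.

By maximality, every earlier interval is shorter than $l_*$. So among the $(2K'+1)\lceil l_*\rceil$ indices before $j_*$, at least $\lceil l_*\rceil$ have $a_j^*=b_j^*$. The first $\lceil l_*\rceil$ indices of the chosen interval have $a_j^*\ne b_j^*$. All the ranks involved lie in a window $I\subset[j_*/2,2j_*]$ of length at most $Cl_*$.

Write
$$E_j=\big[\alpha(a_j^*)-\alpha(b_j^*)\big]+\chi(b_j^*),\qquad\chi=\alpha-\beta-\mu .$$
The bracket is zero for indices of the first kind. For indices of the second kind, its absolute value is at least $p_0/(4j_*)$. We show that $\chi$ varies too little to cancel this.

On $(1/(q+1),1/q)$, the slope of $\chi$ is bounded in absolute value by the number of documents that *cross* $q$, meaning that they are in the top $q$ of exactly one list. Fix a large constant $A\le j_1$. At most $K'+2A$ documents crossing $q$ lie outside $\mathcal G$ or have ranks differing by at most $A$.

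Any other document crossing $y\ge1$ levels in the window has both $|w_i|\ge y/(2j_*)$ and $|w_i|\ge A/(3j_*)$. Hence $y\le6j_*^2w_i^2/A$. The oscillation of $\chi$ over the window is therefore at most
$$\frac4{j_*^2}\Big(C(K'+2A)\,l_*+\frac{6j_*^2W}A\Big)\le\frac{C(A\theta+1/A)}{j_*}.$$
Choose $A$, then $\theta$, then $j_1$, so that this is at most $p_0/(8j_*)$.

Pair the indices of the two kinds. Each pair has $|E_j-E_{j'}|\ge p_0/(8j_*)$. By (5) and (6), $V\ge c\,l_*/j_*^2\ge c\,\theta S$. ∎

*Proof of Lemma 1.* Here constants depend only on $p_0$ unless marked otherwise.

The difference in AP on the topic is $g=Q/R$, where $Q=\sum_{i\le j}c_{ij}x_ix_j$. Let $\nu=ER$, and suppose first that $\nu$ exceeds a large constant. Put $\mu=EQ/\nu$ and $P=Q-\mu R$. Summing over free documents,
$$P=\sum_ie_i(x_i-p_i)+\sum_{i<j}c_{ij}(x_i-p_i)(x_j-p_j).$$
Thus $\|P\|_2\asymp\sqrt V$. Hypercontractivity for quadratic polynomials in bits of bounded bias [19, Chapter 10] gives $\|P\|_8\le C\|P\|_2$.

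When $R>0$, we have $g-\mu-P/\nu=P\,(1/R-1/\nu)$. Chernoff bounds give
$$\big\|(1/R-1/\nu)\mathbf 1_{R>0}\big\|_8\le C\nu^{-3/2}.$$

When $R=0$, the same expression equals $-\mu$. This event has probability at most $e^{-\nu}$ and requires that no fixed document be relevant. In that case there are between 2 and $\nu/p_0$ free documents, and for each of them
$$|\Delta_i-\mu|=\Big|e_i-\sum_{j\ne i}p_jc_{ij}\Big|\le C\sqrt{\nu V}.$$
Since $c_{ij}$ lies between $\Delta_i$ and $\Delta_j$, it follows that $|\mu|\le C\sqrt{\nu V}$.

By Hölder's inequality,
$$\|g-\mu-P/\nu\|_4\le C\nu^{-3/2}\sqrt V.\tag{7}$$
So $g$ has standard deviation $\asymp\sqrt V/\nu$, and $\|g-Eg\|_4\le C\|g-Eg\|_2$. The last inequality also holds when $\nu$ is bounded, because there are then boundedly many free documents.

By Jensen's inequality, a head's term in $F_r$ has fourth moment at most $C$ times the square of its topic's variance. A single document's term has fourth moment at most its squared variance divided by $p_0$. The terms are independent, so (ii) follows.

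For (i), note that $F_r$ is the orthogonal projection of $F$ onto sums of functions of single blocks. We may therefore assume that $r$ is large in terms of $K$ and $p_0$. A topic with at most $r$ documents contributes no error. Any other topic has $\nu\ge p_0(r-K)$.

For such a topic, delete from $P$ the pairs that are not inside the head. What remains is a sum of functions of single blocks. By Lemma 5 and (7), the topic's error is at most $C(K,p_0)/\sqrt r$ times its standard deviation. Squared errors add over topics, which proves (i). ∎
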